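# DIMENSION THRESHOLDS FOR THE EXISTENCE OF OPTIMAL BUNDLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the existence of optimal bundles in a Banach space can depend on the dimension $n$ of the subspaces, and differently for finite and for countable data. Given $0\le a\le b\le\infty$, we construct an equivalent norm on $\ell_1$ with the following property. If errors are measured in a $p$-norm, $1\le p<\infty$, then all $p$-summable data sets have an optimal bundle exactly when $n\le a$, and all finite data sets have one exactly when $n\le b$. This holds for any number of subspaces. The threshold for finite data is the same for all monotone norms, so it also applies to Kolmogorov widths.

*2020 Mathematics Subject Classification.* Primary 41A65; Secondary 41A46, 46B20.

*Key words and phrases.* Optimal bundle, optimal subspace, diameter, equivalent norm.

## 1. Introduction

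The following problem was solved in [1]: given finitely many vectors of a Hilbert space, find $l$ subspaces of dimension at most $n$ whose union is nearest to them in the sense of least squares.

Cuenya, Levis and Rodriguez [5] extended the problem to countable data in a normed space. Under a tail condition on the data, they solved it in every Banach space which is the range of a norm-one projection on its bidual. This hypothesis does not involve $n$, and it does not distinguish finite from countable data. So we ask:

*Can a Banach space contain a best line for every data set, and yet no best plane for some data set? Can the passage from finite to countable data be valid up to a certain dimension and fail afterwards?*

Our purpose is to show that both things happen, at arbitrarily prescribed dimensions.

We use the notation of [5]. All spaces are real. For a normed space $F$ and integers $n,l\ge1$, let $\Pi_n(F)$ be the set of subspaces of $F$ of dimension at most $n$. The elements $\mathbf V=(V_1,\dots,V_l)$ of $\mathcal B_{l,n}(F)=\Pi_n(F)^l$ are called *bundles*.

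Let $m\in\mathbb N\cup\{\infty\}$ and let $\rho:\mathbb R^m\to[0,\infty]$ be a *monotone norm*, that is, a norm with $\rho(x)\le\rho(y)$ whenever $|x_k|\le|y_k|$ for all $k$. We always assume that $\rho$ is finite on the unit vectors $u_k$. For a data set $Y=\{f_k\}_{k=1}^m\subset F$, the *deviation* and the *diameter* are

$$E(Y,\mathbf V)=\rho\Big(\big(d(f_k,V_1\cup\dots\cup V_l)\big)_k\Big),\qquad E_F(Y)=\inf_{\mathbf V\in\mathcal B_{l,n}(F)}E(Y,\mathbf V).$$

A bundle is *optimal* if $E(Y,\mathbf V)=E_F(Y)<\infty$. For $l=1$ we speak of an optimal subspace. We write $Y\in\Lambda_0(F)$ if $\rho((\|f_k\|)_k)<\infty$ and the $\rho$-norms of the tails of $(\|f_k\|)_k$ tend to zero. Every finite data set belongs to $\Lambda_0(F)$.

We call a monotone norm on $\mathbb R^\infty$ *strict* if $\Lambda_0(\mathbb R)$ contains a sequence with all terms positive, and $\rho(x)<\rho(y)$ whenever $0\le x\le y$, $x\ne y$, $y\in\Lambda_0(\mathbb R)$. The $p$-norms with $1\le p<\infty$ are strict. The supremum norm is not.

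For $l=1$ and the supremum norm, $E_F(Y)$ is the Kolmogorov width, and existence theorems go back to Garkavi [6]. Other families of subspaces are treated in [2, 4]. In the negative direction, Kamal [9] studied the nonexistence of best approximations by operators of finite rank. Konyagin [10] and Veselý [14] studied finite sets without centers, and León and Massé [11] gave a measure without a median. We know of no earlier space in which optimal subspaces exist for all finite data in one dimension and not in another.

In Section 2 we construct two families of spaces and prove existence in low dimensions. In Section 3 we prove nonexistence in the remaining dimensions and obtain the main result, Theorem 3.4. It gives, for $0\le a\le b\le\infty$, a renorming of $\ell_1$ with threshold $b$ for finite data and every monotone norm, and threshold $a$ for data in $\Lambda_0$ and every strict norm. In Section 4 we examine the sharpness of this theorem.

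## 2. Existence of optimal bundles

We will use the following result.

**Theorem 2.1** ([5, Theorem 2.3]). *If $F$ is the conjugate of a Banach space, then every $Y\in\Lambda_0(F)$ has an optimal bundle in $\mathcal B_{l,n}(F)$.*

In [5, Theorem 2.7] an optimal bundle is carried from $F^{**}$ to $F$ by a projection. We need two local forms of this idea. Regard the Banach space $F$ as a subspace of $F^{**}$, and consider these properties.

- $(P_n)$ For each $V\in\Pi_n(F^{**})$ there is a linear contraction $R:F+V\to F$ which is the identity on $F$.
- $(P_n^f)$ For each $V\in\Pi_n(F^{**})$ and each finite-dimensional subspace $D\subset F$ there is a linear contraction $R:D+V\to F$ which is the identity on $D$.

Clearly $(P_n)$ implies $(P_n^f)$. Both properties pass to finite $\ell_1$-sums: apply them to the projections of $V$ and $D$ on the summands. A space which is the range of a norm-one projection on its bidual, such as $\ell_1$, has $(P_n)$ for all $n$.

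Property $(P_1)$ says that $F$ is almost constrained in $F^{**}$; see [3, 7]. For general pairs of spaces, the difference between local and global norm-one projections was observed by Lindenstrauss [12].

**Lemma 2.2.** *If $F$ has $(P_n)$, then every $Y\in\Lambda_0(F)$ has an optimal bundle in $\mathcal B_{l,n}(F)$, for all $l$ and $\rho$. If $F$ has $(P_n^f)$, the same is true for every finite $Y$.*

*Proof.* By Theorem 2.1, $Y$ has an optimal bundle $\mathbf U=(U_1,\dots,U_l)$ in $F^{**}$. Let $R_s$ be the contraction corresponding to $U_s$, with $D=\operatorname{span}Y$ in the second case. Since $R_sf_k=f_k$, we have $d(f_k,R_sU_s)\le d(f_k,U_s)$. Hence $\mathbf V=(R_1U_1,\dots,R_lU_l)$ satisfies

$$E(Y,\mathbf V)\le E(Y,\mathbf U)=E_{F^{**}}(Y)\le E_F(Y).\qquad\square$$

Our spaces are kernels of the summation map on an $\ell_1$-sum of finite-dimensional spaces. This map is a familiar device (compare [8]); what matters here is the choice of the norms.

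Fix an integer $N\ge0$. Let $W=\mathbb R^{N+1}$, with Euclidean norm $|\cdot|$ and canonical basis $e_1,\dots,e_{N+1}$, and put $\theta=\sqrt{(N+2)/(N+1)}>1$. Let $J$ be the set of symbols

$$\alpha_1,\dots,\alpha_{N+1},\qquad \beta_0,\beta_1,\beta_2,\dots,\qquad \gamma_1,\gamma_2,\dots.$$

Given numbers $\lambda_k\ge1$, we attach to each $j\in J$ a norm $|\cdot|_j\ge|\cdot|$ on $W$:

$$|w|_{\alpha_i}=\max\{|w|,\theta|\langle w,e_i\rangle|\},\qquad |w|_{\beta_k}=4|w|,\qquad |w|_{\gamma_k}=\lambda_k|w|.$$

Let $L$ be the space of functions $x:J\to W$ with $\|x\|_1:=\sum_j|x(j)|_j<\infty$, and let $Sx=\sum_jx(j)$. We write $w\delta_j$ for the function equal to $w$ at $j$ and to zero elsewhere. We define two spaces.

- $G_N$ is $\ker S$, with $\lambda_k=1+1/k$ and the norm $\|x\|=\|x\|_1$.
- $H_N$ is $\ker S$, with $\lambda_k=1$ and the norm $\|x\|=\max\{\|x\|_1,\sup_{k\ge1}q_k(x)\}$, where

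$$q_k(x)=5|x(\beta_k)|+\frac54\Big|\sum_{h=1}^kx(\gamma_h)\Big|.$$

Note that $q_k\le\frac54\|\cdot\|_1$. So both spaces are isomorphic to closed subspaces of finite codimension of $\ell_1$, and hence to $\ell_1$.

**Theorem 2.3.** *The spaces $G_N$ and $H_N$ have $(P_n)$ for $n\le N$. Moreover, $H_N$ has $(P_n^f)$ for every $n$.*

*Proof.* Let $G$ be either space. If $x\in G$ and $A\subset J$ is finite, then $\sum_{j\in A}x(j)=-\sum_{j\notin A}x(j)$. Therefore

$$\sum_{j\in A}|x(j)|_j+\Big|\sum_{j\in A}x(j)\Big|\le\|x\|_1\le\|x\|.\tag{2.1}$$

Each map $x\mapsto x(j)$ has a weak-star continuous linear extension $z\mapsto\hat z(j)$ from $G^{**}$ to $W$. The left side of (2.1) involves only finitely many coordinates, and so does each $q_k$. By Goldstine's theorem, and letting $A$ increase to $J$, we obtain $\hat z\in L$ and

$$\|\hat z\|_1+|S\hat z|\le\|z\|,\qquad z\in G^{**}.\tag{2.2}$$

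In the same way, if $G=H_N$,

$$q_k(\hat z)\le\|z\|,\qquad z\in G^{**},\ k\ge1.\tag{2.3}$$

For $j\in J$ define $R_j:G^{**}\to G$ by $R_jz=\hat z-(S\hat z)\delta_j$. This is a linear map and it is the identity on $G$.

Let $V\in\Pi_n(G^{**})$ with $n\le N$. The subspace $W_0=\{S\hat z:z\in G+V\}$ of $W$ has dimension at most $N$, so it is orthogonal to some unit vector $\xi$. Choose $i$ with $\xi_i^2\ge1/(N+1)$. For $w\in W_0$,

$$\theta|\langle w,e_i\rangle|=\theta|\langle w,e_i-\xi_i\xi\rangle|\le\theta\sqrt{\frac N{N+1}}\,|w|\le|w|.$$

Thus $|\cdot|_{\alpha_i}=|\cdot|$ on $W_0$, and (2.2) gives $\|R_{\alpha_i}z\|_1\le\|z\|$ for $z\in G+V$. If $G=H_N$, we also have $q_k(R_{\alpha_i}z)=q_k(\hat z)\le\|z\|$. This proves $(P_n)$.

Now let $Z$ be any finite-dimensional subspace of $H_N^{**}$. Since $\hat z(\beta_k)\to0$ for each $z$, there is $h$ such that $5|\hat z(\beta_k)|\le\frac38\|z\|$ for all $z\in Z$ and $k\ge h$. Let $z\in Z$ and $x=R_{\gamma_h}z$. As $\lambda_h=1$, (2.2) gives $\|x\|_1\le\|z\|$.

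For $k<h$ we have $q_k(x)=q_k(\hat z)\le\|z\|$. By (2.1), every finite sum of coordinates of $x$ has Euclidean norm at most $\|x\|_1/2$. So for $k\ge h$,

$$q_k(x)\le\tfrac38\|z\|+\tfrac58\|x\|_1\le\|z\|.$$

Hence $R_{\gamma_h}$ is a contraction on $Z$. Taking $Z=D+V$, we get $(P_n^f)$. $\square$

## 3. Nonexistence of optimal bundles

The first lemma bounds an arbitrary monotone norm from below by a weighted mean, after a rescaling of the data. It is a variant of Lozanovskii's factorization argument [13]. Products of sequences are taken coordinatewise.

**Lemma 3.1.** *Let $\rho$ be a monotone norm on $\mathbb R^m$ and let $I$ be a set of $\mu\ge1$ indices, $\mu<\infty$. Assume that either $m=\mu$, or $m=\infty$ and $\rho$ is strict. Then there are sequences $t\in\Lambda_0(\mathbb R)$ and $\omega$, with all terms positive, such that:*

(a) *$\rho(t)=1=\sum_k\omega_k$, and $\rho(tr)\ge\sum_k\omega_kr_k$ for every bounded sequence $r$;*

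(b) *$\omega$ has a constant value $\omega^*\ge1/(2\mu)$ on $I$, and $\omega_k\le\omega^*$ for all $k$.*

*Proof.* Choose $t'\in\Lambda_0(\mathbb R)$ which vanishes on $I$, is positive outside $I$, and satisfies $\rho(t')\le1/(2\mu)$. If $m=\mu$, then $t'=0$. The nonnegative sequences $t$ which agree with $t'$ outside $I$ and satisfy $\rho(t)\le1$ form a compact subset of a finite-dimensional space. Choose one maximizing $\prod_{k\in I}t_k$. All its terms are positive.

Put $\nu(r)=\rho(tr)$ for bounded $r$, and let $Z$ be the space of sequences supported on $I$ with sum zero. We claim that $\nu(\mathbf 1+z)\ge1$ for all $z\in Z$. Otherwise $\nu(\mathbf 1+z')\le1$ for $z'=z+\varepsilon\mathbf 1_I$ and some $\varepsilon>0$. By convexity, $\nu(\mathbf 1+hz')\le1$ for $0<h<1$. But

$$\prod_{k\in I}(1+hz'_k)=1+h\varepsilon\mu+O(h^2),$$

which contradicts the choice of $t$ when $h$ is small.

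In particular $\nu(\mathbf 1)=1$. By the Hahn–Banach theorem there is a linear functional $\varphi$ with $|\varphi|\le\nu$, $\varphi(\mathbf 1)=1$ and $\varphi(Z)=\{0\}$. Let $\omega_k=\varphi(u_k)$. Since $t\in\Lambda_0(\mathbb R)$, we have $\varphi(r)=\sum_k\omega_kr_k$ for every bounded $r$. This gives (a).

The sequence $\omega$ is constant on $I$, so $\omega_k=1/\mu$ if $m=\mu$. If $\rho$ is strict, then

$$\omega_k=1-\varphi(\mathbf 1-u_k)\ge1-\nu(\mathbf 1-u_k)>0.$$

Finally, $\sum_{k\notin I}\omega_k\le\rho(t')\le1/(2\mu)$, and (b) follows. $\square$

Next, we exhibit a linear regression problem whose infimum will turn out not to be attained. Fix $n>N$ and define unit vectors of $W$ by

$$w_i=e_i\ \ (1\le i\le N+1),\qquad w_i=e_1\ \ (N+1<i\le n),\qquad w_0=-\kappa\sum_{i=1}^nw_i,$$

where $\kappa>0$ is chosen so that $|w_0|=1$. No component of $w_0$ is zero.

We treat two cases at once:

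$$G=G_N,\quad K=\{1,2,3\},\qquad\text{or}\qquad G=H_N,\quad K=\{1,2,3,\dots\}.$$

For $0\le i\le n$ and $k\in K$ let

$$g_{ik}=w_i\delta_{\beta_0}-w_i\delta_{\beta_k}\in G.$$

In both cases $\|g_{ik}\|=8$.

**Lemma 3.2.** *Let $\omega_{ik}>0$, $0\le i\le n$, $k\in K$, be such that $\Omega_i=\sum_k\omega_{ik}<\infty$ and $\omega_{ik}\le\Omega_i/3$. If $b_1,\dots,b_n\in G$ and $b_0=-\kappa\sum_{i=1}^nb_i$, then*

$$\sum_{i,k}\omega_{ik}\|g_{ik}-b_i\|>5\sum_i\Omega_i.\tag{3.1}$$

*Proof.* Put $x_i=w_i\delta_{\beta_0}-b_i\in L$. Then

$$Sx_i=w_i,\qquad x_0=-\kappa\sum_{i=1}^nx_i,\qquad g_{ik}-b_i=x_i-w_i\delta_{\beta_k}.$$

Let $\Delta_i=\|x_i\|_1-1$. We can write

$$\Delta_i=\sum_j\big(|x_i(j)|_j-|x_i(j)|\big)+\Big(\sum_j|x_i(j)|-|w_i|\Big),\tag{3.2}$$

where each expression in parentheses is nonnegative. Hence $\Delta_i\ge3\sum_k|x_i(\beta_k)|$. By the triangle inequality in the coordinate $\beta_k$,

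$$\|g_{ik}-b_i\|_1\ge\|x_i\|_1+4-8|x_i(\beta_k)|=5+\Delta_i-8|x_i(\beta_k)|.$$

Consequently,

$$\sum_k\omega_{ik}\|g_{ik}-b_i\|_1\ge\Omega_i(5+\Delta_i)-8\cdot\frac{\Omega_i}3\cdot\frac{\Delta_i}3=\Omega_i\Big(5+\frac{\Delta_i}9\Big).$$

Suppose that (3.1) is false. Since $\|\cdot\|\ge\|\cdot\|_1$ and all weights are positive, it follows that

$$\Delta_i=0\quad\text{and}\quad\|g_{ik}-b_i\|=\|g_{ik}-b_i\|_1\qquad\text{for all }i,k.\tag{3.3}$$

By (3.2) and the equality case of the Euclidean triangle inequality, every $x_i(j)$ is a multiple of $w_i$. Also, $x_i(j)=0$ whenever $|w_i|_j>1$. In particular, $x_0$ vanishes at every $\beta_k$.

We show that $x_0$ also vanishes at every $\alpha_h$. Let $1\le i\le n$. If $w_i=e_h$, then $|w_i|_{\alpha_h}=\theta>1$, so $x_i(\alpha_h)=0$. If $w_i\ne e_h$, then $w_i\perp e_h$. In either case $\langle x_i(\alpha_h),e_h\rangle=0$, and therefore $\langle x_0(\alpha_h),e_h\rangle=0$. As $x_0(\alpha_h)$ is a multiple of $w_0$, whose $h$-th component is not zero, we get $x_0(\alpha_h)=0$.

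If $G=G_N$, then $x_0$ vanishes at every $\gamma_h$ too, because $\lambda_h>1$. This contradicts $Sx_0=w_0$.

If $G=H_N$, then $\sum_hx_0(\gamma_h)=w_0$. Thus $\|g_{0k}-b_0\|_1=5$ for all $k$, while

$$q_k(g_{0k}-b_0)=5+\frac54\Big|\sum_{h=1}^kx_0(\gamma_h)\Big|\longrightarrow\frac{25}4\qquad(k\to\infty).$$

This contradicts (3.3). $\square$

Now we turn this regression problem into a problem about bundles. We add to the data large components in a copy of $\ell_1$. They determine which subspace approximates each point, and with which coefficients.

**Theorem 3.3.** *Let $n>N\ge0$ and $l\ge1$, and let $F_0$ be any Banach space.*

(a) *If $F=G_N\oplus_1\ell_1\oplus_1F_0$ and $\rho$ is a monotone norm on $\mathbb R^m$, $m=3l(n+1)$, then some set of $m$ points of $F$ has no optimal bundle in $\mathcal B_{l,n}(F)$.*

(b) *If $F=H_N\oplus_1\ell_1\oplus_1F_0$ and $\rho$ is a strict monotone norm on $\mathbb R^\infty$, then some $Y\in\Lambda_0(F)$ has no optimal bundle in $\mathcal B_{l,n}(F)$.*

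*Proof.* Let $G=G_N$ in case (a) and $G=H_N$ in case (b), with $K$ as above. Through a fixed bijection, index the coordinates of $\rho$ by the triples $(s,i,k)$ with $1\le s\le l$, $0\le i\le n$, $k\in K$. Let $I$ consist of the $\mu=3l(n+1)$ triples with $k\le3$. Take $t$ and $\omega$ from Lemma 3.1.

Let $y_{si}$, $1\le s\le l$, $1\le i\le n$, be distinct canonical basis vectors of the summand $\ell_1$, and put $y_{s0}=-\kappa\sum_{i=1}^ny_{si}$. Choose $0<\eta\le1/2$ so that every linearly independent family of vectors $y_{si}$ remains independent when each member is moved in $F$ by at most $\eta$. Define

$$M=\frac{10\mu+24}\eta,\qquad f_{sik}=My_{si}+g_{ik},\qquad Y=\{t_{sik}f_{sik}\}.$$

The vectors $f_{sik}$ are bounded, so $Y\in\Lambda_0(F)$. We will prove that $E_F(Y)\le5$, and that every bundle has deviation greater than $5$.

*Step 1. The upper bound.* For $h\ge1$ let $\mathbf V^h$ be the bundle whose $s$-th subspace is spanned by

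$$My_{si}+w_i\delta_{\beta_0}-w_i\delta_{\gamma_h},\qquad1\le i\le n.$$

This subspace also contains the corresponding vector with $i=0$. So its distance to $f_{sik}$ is at most $\|w_i\delta_{\gamma_h}-w_i\delta_{\beta_k}\|$.

In case (a) this norm is $5+1/h$, and thus $E(Y,\mathbf V^h)\le5+1/h$. In case (b) it is $5$ for $k<h$ and $25/4$ for $k\ge h$, and thus

$$E(Y,\mathbf V^h)\le5+\tfrac54\,\rho\big(t\mathbf 1_{\{k\ge h\}}\big).$$

Letting $h\to\infty$, we get $E_F(Y)\le5$ in both cases.

*Step 2. The nearest subspaces.* Suppose that $E(Y,\mathbf V)\le5$ for some bundle $\mathbf V=(V_1,\dots,V_l)$. Put $r_{sik}=d(f_{sik},V_1\cup\dots\cup V_l)$. By Lemma 3.1,

$$\sum_{s,i,k}\omega_{sik}r_{sik}\le\rho(tr)=E(Y,\mathbf V)\le5.\tag{3.4}$$

Hence $r_{si1}\le10\mu$. Since $\|g_{ik}\|=8$, we get $r_{sik}\le10\mu+16$ for all $k$. So if $V_\sigma$ is a subspace of the bundle nearest to $f_{sik}$, then $d(y_{si},V_\sigma)\le\eta$.

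It follows that the sets

$$T_\sigma=\{(s,i):d(y_{si},V_\sigma)\le\eta\},\qquad1\le\sigma\le l,$$

cover all $l(n+1)$ pairs $(s,i)$. By the choice of $\eta$, the family $\{y_{si}:(s,i)\in T_\sigma\}$ has rank at most $n$. On the other hand, its rank equals

$$\sum_{s=1}^l\min\big\{n,\ \#\{i:(s,i)\in T_\sigma\}\big\}.$$

Thus $\#T_\sigma\le n+1$, with equality only if $T_\sigma=\{s\}\times\{0,\dots,n\}$ for some $s$. By counting, equality holds for every $\sigma$ and the sets $T_\sigma$ are disjoint. After renumbering the subspaces,

$$d(y_{si},V_s)\le\tfrac12\quad\text{and}\quad r_{sik}=d(f_{sik},V_s)\qquad\text{for all }s,i,k.$$

*Step 3. Reduction to Lemma 3.2.* Fix $s$. Write $F=U\oplus_1U'$, where $U=\operatorname{span}\{y_{s1},\dots,y_{sn}\}$ and $U'$ consists of the remaining coordinates and summands. Let $\pi$ be the projection on $U$.

Choose $v_i\in V_s$ with $\|v_i-y_{si}\|\le1/2$, $1\le i\le n$. If $y=\sum c_iy_{si}$ and $v=\sum c_iv_i$, then

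$$\|\pi v-y\|+\|v-\pi v\|=\|v-y\|\le\tfrac12\sum|c_i|=\tfrac12\|y\|.$$

Hence $\|\pi v\|\ge\frac12\|y\|\ge\|v-\pi v\|$. Since $\dim V_s\le n$, we conclude that

$$V_s=\{y+By:y\in U\}$$

for a linear contraction $B:U\to U'$.

Let $b_i$ be the component in $G$ of $B(My_{si})$, $0\le i\le n$. Then $b_0=-\kappa\sum_{i=1}^nb_i$. For every $y\in U$,

$$\|f_{sik}-y-By\|=\|My_{si}-y\|+\|g_{ik}-By\|\ge\|g_{ik}-B(My_{si})\|\ge\|g_{ik}-b_i\|.$$

Therefore $r_{sik}\ge\|g_{ik}-b_i\|$. By Lemma 3.1(b), the weights $\omega_{sik}$ satisfy the hypothesis of Lemma 3.2, and so

$$\sum_{i,k}\omega_{sik}r_{sik}>5\sum_{i,k}\omega_{sik}.$$

Adding over $s$, we contradict (3.4). $\square$

We can now prove the main result.

**Theorem 3.4.** *Let $a\le b$ belong to $\{0,1,2,\dots\}\cup\{\infty\}$. There is a Banach space $F=F_{a,b}$, isomorphic to $\ell_1$, such that the following statements hold for all integers $n,l\ge1$.*

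(a) *If $n\le a$, then for every monotone norm, every $Y\in\Lambda_0(F)$ has an optimal bundle in $\mathcal B_{l,n}(F)$.*

(b) *If $n>a$, then for every strict monotone norm, some $Y\in\Lambda_0(F)$ has no optimal bundle in $\mathcal B_{l,n}(F)$.*

(c) *If $n\le b$, then for every monotone norm, every finite data set has an optimal bundle in $\mathcal B_{l,n}(F)$.*

(d) *If $n>b$, then for every monotone norm on $\mathbb R^{3l(n+1)}$, some set of $3l(n+1)$ points has no optimal bundle in $\mathcal B_{l,n}(F)$.*

*Proof.* Let

$$F_{a,b}=H_a\oplus_1G_b\oplus_1\ell_1,$$

where a summand with index $\infty$ is omitted. By Theorem 2.3, every summand has $(P_n)$ for $n\le a$ and $(P_n^f)$ for $n\le b$. Hence so does the sum, and Lemma 2.2 gives (a) and (c). Statements (b) and (d) follow from Theorem 3.3. $\square$

**Corollary 3.5.** *Let $F_0$ be the range of a norm-one projection on its bidual, and suppose that it contains a complemented copy of $\ell_1$. For all $a\le b$ as above, $F_0$ has an equivalent norm for which (a)–(d) hold. In particular, this applies to $L_1([0,1])$.*

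*Proof.* We have $F_0\cong F_0\oplus\ell_1\cong F_0\oplus_1F_{a,b}$. Since $F_0$ has $(P_n)$ for every $n$, the preceding proof applies to the last space. $\square$

**Example 3.6.** In $F_{1,1}$ every square-summable data set has a best line in the sense of least squares, but some set of nine points has no best plane. Moreover, every finite set has an extremal subspace for its Kolmogorov $1$-width, while for each $n\ge2$ some finite set has none for its $n$-width.

In $F_{1,\infty}$ all finite sets have least squares optimal subspaces in all dimensions. The same is true of all square-summable sets only for $n=1$.

## 4. Properties of the thresholds

The hypothesis of strictness cannot be removed from Theorem 3.4(b).

**Proposition 4.1.** *Let $\rho$ be the supremum norm and $n\le b$. Then every $Y\in\Lambda_0(F_{a,b})$ has an optimal bundle in $\mathcal B_{l,n}(F_{a,b})$.*

*Proof.* Here $Y=\{f_k\}$ tends to zero. Let $\mathbf U$ be an optimal bundle in the bidual, with deviation $e$, and let $D=\operatorname{span}\{f_k:\|f_k\|>e\}$. This space is finite-dimensional. Indeed, this is clear if $e>0$, and if $e=0$ then $Y\subset U_1\cup\dots\cup U_l$.

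Apply $(P_n^f)$ to $D$ and each $U_s$, as in Lemma 2.2. The resulting bundle is within distance $e$ of the data points in $D$. The other data points have norm at most $e$. $\square$

The number of points in Theorem 3.4(d) is the least possible up to a factor of six, by the following observation.

**Proposition 4.2.** *In every normed space $F$ and for every monotone norm, a set of $m\le nl+1$ points has an optimal bundle in $\mathcal B_{l,n}(F)$.*

*Proof.* If $m\le nl$, the data lie in a bundle. Let $m=nl+1$ and $X=\operatorname{span}Y$. By Theorem 2.1 it suffices to show that $E_X(Y)\le E_F(Y)$.

Given a bundle in $F$, let $r_k$ be its distance to $f_k$. One of its subspaces is nearest to at least $n+1$ points, say $f_1,\dots,f_{n+1}$. Their best approximations from that subspace satisfy a nontrivial linear relation, with coefficients $c_1,\dots,c_{n+1}$. Therefore $x=\sum c_kf_k$ satisfies $\|x\|\le C:=\sum|c_k|r_k$. Put

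$$f_k'=f_k-\operatorname{sign}(c_k)\,r_k\,x/C,\qquad1\le k\le n+1,$$

or $f_k'=f_k$ if $C=0$. Then $\|f_k-f'_k\|\le r_k$ and $\sum c_kf'_k=0$. So the vectors $f_k'$ span an element of $\Pi_n(X)$.

The remaining $n(l-1)$ points lie in $l-1$ elements of $\Pi_n(X)$. We obtain a bundle in $X$ whose deviation is not larger. $\square$

The spaces $F_{a,b}$ are isometric to $F_{a,b}\oplus_1\mathbb R$. Among spaces with this property, and for optimal subspaces with respect to $p$-norms, thresholds are the only possible behavior.

**Proposition 4.3.** *Let $F$ be isometric to $F\oplus_1\mathbb R$, and let $\rho$ be the $p$-norm, $1\le p\le\infty$. If every finite data set has an optimal subspace in $\Pi_{n+1}(F)$, then every finite data set has one in $\Pi_n(F)$. The same holds for data sets in $\Lambda_0(F)$.*

*Proof.* Let $Y\subset F$ be a data set of the given kind, with diameter $e$ in dimension $n$. In $F\oplus_1\mathbb R$ let $u=(0,1)$ and $Y'=\{Mu\}\cup Y$, where $M>2e$. Adding $u$ to the subspaces in $\Pi_n(F)$, we see that the diameter of $Y'$ in dimension $n+1$ is at most $e$.

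Let $V$ be an optimal subspace for $Y'$. Then $d(u,V)<1/2$, so $V$ contains a vector $(h,1)$ with $\|h\|\le1$. Thus $V=V_0+\mathbb R(h,1)$, where $V_0=V\cap F\in\Pi_n(F)$. For $f\in F$, $v\in V_0$ and $c\in\mathbb R$,

$$\|f-v-c(h,1)\|=\|f-v-ch\|+|c|\ge\|f-v\|.$$

Hence $E(Y,V_0)\le E(Y',V)\le e$, and $V_0$ is optimal. $\square$

We do not know whether Proposition 4.3 remains true for every Banach space.
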